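# On the dimension dependence of higher-order Taylor discretizations of the kinetic Langevin diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order kinetic Langevin Monte Carlo algorithm of Dalalyan and Riou-Durand is obtained by expanding the gradient of the potential around the current point. We ask how much can be gained by expanding further. We consider strongly convex potentials on $\mathbb R^p$ whose derivatives of orders $2$ to $r+1$ are bounded in spectral norm. These bounds, the convexity constant, the friction and the Wasserstein precision are fixed, and the step-size is constant and small. For every $r\ge3$, we construct a small perturbation of the Gaussian from which the Taylor scheme of order $r$ drifts away, even when started from an exact sample, unless the step-size is at most of order $p^{-1/2+1/(2r-1)}$, up to a logarithm. Conversely, if the argument of the Taylor polynomial is mildly capped, step-sizes of order $p^{-1/2+1/(16r-8)}$ are admissible. The worst-case number of iterations of the capped scheme is therefore $p^{1/2-\Theta(1/r)}$: raising the order eventually makes the dependence on the dimension worse. If the force is instead truncated at its Lipschitz bound, every order $r\ge3$ needs $\sqrt p$ iterations, up to logarithms, and this many suffice.

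## 1. Introduction

A common way to sample from a density $\pi\propto e^{-f}$ on $\mathbb R^p$ is to discretize a diffusion that preserves it. We consider the kinetic Langevin diffusion $Z=(V,L)$ with friction $\gamma>0$,

$$
dV_t=-\big(\gamma V_t+\nabla f(L_t)\big)\,dt+\sqrt{2\gamma}\,dW_t,\qquad dL_t=V_t\,dt. \tag{1}
$$

Its invariant distribution is $\mu_*=\mathcal N(0,I_p)\otimes\pi$. At equilibrium the speed is close to $\sqrt p$, so the distance covered during a step of duration $h$ is close to

$$
\rho=h\sqrt p .
$$

The kinetic Langevin Monte Carlo algorithm (KLMC) of Cheng et al. (2018) keeps $\nabla f$ constant during each step. Dalalyan and Riou-Durand (2020) bounded its bias in the Wasserstein distance $W_2$ by a multiple of $\rho$. They also introduced the KLMC2, which uses an affine approximation of $\nabla f$. If the Hessian is Lipschitz in spectral norm and $\rho$ is small, they bound its bias by a multiple of $\rho^2$, up to an exponentially small term. With fixed regularity constants and up to logarithms, the number of iterations for precision $\varepsilon$ drops from $\sqrt p/\varepsilon$ to $\sqrt{p/\varepsilon}$.

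The factor $\sqrt p$ does not improve, and one may suspect that this is a defect of the analysis. On the standard Gaussian target, a scheme of order $r$ has error $O(h^r\sqrt p)$, which suggests that $p^{1/(2r)}$ iterations could be enough. This leads to three questions.

- **Q1.** Does the construction of the KLMC2 extend to every order $r$, with a guarantee of the same kind?
- **Q2.** How does the true worst-case dependence on $p$ change as $r$ grows?
- **Q3.** Does it help to truncate the Taylor polynomial when it violates the Lipschitz bound on $\nabla f$?

Section 2 defines the schemes and bounds their bias by a multiple of $\rho^r$. The main result is the lower bound of Section 3. At fixed precision, the orders $3,4,5,\dots$ need at least $p^{3/10},p^{5/14},p^{7/18},\dots$ iterations, up to logarithms, and these exponents tend to $1/2$. Section 4 shows that each fixed order, with a mild cap, does beat $\sqrt p$, by a factor $p^{\Theta(1/r)}$. Section 5 answers Q3 in the negative. All these results concern the Taylor schemes defined below, with fixed friction and a small constant step-size. They are not lower bounds for arbitrary algorithms.

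## 2. The KLMC of order $r$ and a first bound on its error

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $\mathbb L_2$-norm of a random vector. The spectral norm $\|T\|$ of a tensor is the supremum of $|T[u_1,\dots,u_j]|$ over unit vectors.

Fix integers $q\ge r\ge2$, numbers $0<m<1<M$ and $M_2,\dots,M_q>0$, and a friction $\gamma\ge\sqrt{m+M}$. Any pair $m<M$ can be brought to this form by rescaling space and time. Let $\mathcal F_p$ be the set of functions $f\in C^{q+1}(\mathbb R^p)$ such that, for all $x$,

$$
mI_p\preceq\nabla^2f(x)\preceq MI_p,\qquad \|\nabla^{j+1}f(x)\|\le M_j\quad(2\le j\le q).
$$

The case $q=2$ corresponds to the assumption made for the KLMC2. The positive constants $c,C,h_0,p_0$ depend only on $(r,q,m,M,M_2,\dots,M_q,\gamma)$. The values of $c$ and $C$ may change from line to line.

Put $\psi_0(t)=e^{-\gamma t}$ and $\psi_1(t)=\int_0^t\psi_0$. Given the current state $(v_k,\vartheta_k)$, let

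$$
T_j(y)=\sum_{i=0}^{j-1}\frac1{i!}\nabla^{i+1}f(\vartheta_k)[y^{\otimes i}]
$$

be the Taylor approximation of $\nabla f(\vartheta_k+y)$. For $j\ge3$ it grows superlinearly, so a safeguard against rare large displacements is natural. Let $\Pi_R$ be the projection onto the centered ball of radius $R$. We consider three versions of $T_j$:

- *plain:* $\widehat T_j=T_j$;
- *capped:* $\widehat T_j(y)=T_j(\Pi_Ry)$, with $R=1\vee2\rho$;
- *tamed:* $\widehat T_j(y)=T_j(0)+\Pi_{M|y|}\big(T_j(y)-T_j(0)\big)$.

Write $W^k_t=W_{kh+t}-W_{kh}$. For $t\in[0,h]$, the displacement in the absence of force is

$$
D_t^{-1}=D_t^0=\psi_1(t)v_k+\sqrt{2\gamma}\int_0^t\psi_1(t-u)\,dW^k_u .
$$

Set $F^{-1}=F^0=0$. For $j=1,\dots,r$, define the force and the displacement of order $j$ by

$$
F^j_t=\widehat T_j(D_t^{j-2}),\qquad D^j_t=D^0_t-\int_0^t\psi_1(t-u)F^j_u\,du. \tag{2}
$$

The KLMC of order $r$ is the recursion

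$$
v_{k+1}=\psi_0(h)v_k-\int_0^h\psi_0(h-t)F^r_t\,dt+\sqrt{2\gamma}\int_0^h\psi_0(h-t)\,dW^k_t,\qquad
\vartheta_{k+1}=\vartheta_k+D^r_h. \tag{3}
$$

In the plain and tamed versions, these formulas give exactly the KLMC at order one and the KLMC2 at order two. For $r\ge3$, the integrals contain non-Gaussian functionals of $W$. We assume that they are computed exactly, and we count iterations. The initial state has law $\mathcal N(0,I_p)\otimes\nu_0$, and $\nu_k$ is the law of $\vartheta_k$.

**Theorem 1.** *Let $f\in\mathcal F_p$ and $h\le h_0$. The capped and tamed schemes of order $r$ satisfy, for all $k$,*

$$
W_2(\nu_k,\pi)\le Ce^{-ckh}\,W_2(\nu_0,\pi)+C\rho^r .
$$

*For the tamed scheme, $\rho^r$ can be replaced by $\rho\wedge\rho^r$.*

The proof, in Section 8, uses the synchronous coupling of Dalalyan and Riou-Durand. Thus the schemes have order $r$ in any fixed dimension, and $\sqrt p\,\varepsilon^{-1/r}$ iterations suffice, up to logarithms. It remains to understand the regime $\rho\gg1$.

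## 3. A lower bound on the error

**Theorem 2.** *Let $r\ge3$ and consider the plain or the capped scheme. For $p\ge2$ and $h\le h_0$, put*

$$
b=\frac{\rho^{2r-1}}{p\log p}\wedge\sqrt p .
$$

*If $b\ge C$, there is $f\in\mathcal F_p$ such that the scheme started from $\nu_0=\pi$ satisfies*

$$
W_2(\nu_k,\pi)\ge W_1(\nu_k,\pi)\ge c\,b\qquad\text{and}\qquad d_{\rm TV}(\nu_k,\pi)\ge0.9
$$

*for every $k$ with $1/h\le k\le\exp(p^{1/r})$.*

The condition number $M/m$ may be any fixed number larger than one, and any fixed number of derivatives may be bounded. The error is not caused by a bad initialization or by a rare explosion. With probability close to one, the iterate lies outside the thin shell that carries the target.

The proof is in Section 9, and its idea is as follows. We take $f(x)=|x|^2/2+g(x)$, where $g$ is a stationary Gaussian field with correlation length one. It is scaled so that its derivatives are small in spectral norm, and it barely changes the target. However, its derivative tensors are generic: up to logarithms, $|\nabla^rg[v^{\otimes(r-1)}]|$ has order $|v|^{r-1}$ for a typical velocity $v$.

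The scheme extrapolates $g$ over a distance $\rho\gg1$. Its last Taylor term therefore gives the velocity a spurious kick of length $h\rho^{r-1}$. Successive iterates are far apart on the scale of $g$, so the kicks have nearly independent directions. In one unit of time they add about $h\rho^{2r-2}$ to $|\vartheta_k|^2$, and hence about $\rho^{2r-1}/p$ to $|\vartheta_k|$.

## 4. An upper bound for longer steps

The same quantity $\rho^{2r-1}$ also controls the error from above.

**Theorem 3.** *Let $r\ge2$, $f\in\mathcal F_p$, $h\le h_0$ and $1\le\rho^{2r-1}\le p^{1/8}$. If $kh\ge C\log\big(p+W_2(\nu_0,\pi)\big)$, then the capped scheme of order $r$ satisfies*

$$
W_2(\nu_k,\pi)\le C\Big(\frac{\rho^{2r-1}}{p^{1/8}}\Big)^{1/2}.
$$

In this regime the error in the force can be large, and the proof in Section 10 shows that it cancels between steps. Over a short window, we compare the trajectory with a rotation of two Gaussian vectors. Along such a rotation, the spectral measure of $\nabla f$ is a mixture of binomial distributions. These are unimodal, so they cannot concentrate on the nonzero frequencies that resonate with the time grid.

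Fix $\varepsilon\in(0,1]$. Let $K_r(p)$ be the smallest $k$ for which some $h\le h_0$ ensures $W_2(\nu_k,\pi)\le\varepsilon$ for all $f\in\mathcal F_p$ and all $\nu_0$ with $W_2(\nu_0,\pi)\le\sqrt p$.

**Corollary 1.** *For the capped scheme of order $r\ge3$ and all large $p$, with constants that also depend on $\varepsilon$,*

$$
\frac{c}{\log p}\;p^{\frac12-\frac1{2r-1}}\le K_r(p)\le C\,p^{\frac12-\frac1{8(2r-1)}}\log p .
$$

*The upper bound also holds for $r=2$.*

In particular, if $q\ge r'\ge8r-3$, then $K_{r'}(p)/K_r(p)$ grows like a positive power of $p$ or faster. The two bounds differ by a factor $8$ in the distance of the exponent from $1/2$. We do not determine the exact exponent.

## 5. The effect of taming

Taming prevents the large kicks of Section 3. But it also shrinks the Hessian term, and the accuracy falls back to first order.

**Theorem 4.** *Let $r\ge3$, $p\ge p_0$, $h\le h_0$ and $\rho\ge\log p$. For every $k$ with $1/h\le k\le p$, there is $f\in\mathcal F_p$ such that the tamed scheme started from $\nu_0=\pi$ satisfies*

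$$
W_2(\nu_k,\pi)\ge W_1(\nu_k,\pi)\ge c\,h\sqrt p .
$$

This matches Theorem 1 up to a constant.

**Corollary 2.** *For the tamed scheme of any order $r\ge3$ and all large $p$, with constants that also depend on $\varepsilon$,*

$$
c\sqrt p/\log p\le K_r(p)\le C\sqrt p\,\log p .
$$

## 6. Related work

Several discretizations of (1) improve on $\sqrt p$. The randomized midpoint method of Shen and Lee (2019) uses about $p^{1/3}$ steps, which Cao, Lu and Wang (2021) showed to be optimal for approximating the trajectory under a Lipschitz gradient. Foster, Lyons and Oberhauser (2021) exploit additional smoothness through an auxiliary ODE. Chen, Chewi, Lu and Zhang (2026) proved that the exponential midpoint method uses about $p^{1/4}\varepsilon^{-1/2}$ gradients, with no assumption on third derivatives. By our corollaries, every capped or tamed scheme of order $r\ge3$ is polynomially slower than this in the worst case. With unrestricted computation between queries, the query complexity in total variation at condition number $2$ is subpolynomial (OpenAI, 2026).

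The closest lower bounds are those of Chen et al. (2026) for midpoint methods, obtained from Gaussian and oscillatory targets. Bou-Rabee (2026) gives lower bounds in terms of the condition number for splitting schemes. We know of no earlier result showing that the dimension dependence of a family of kinetic schemes deteriorates with its order.

It is known that a spectral bound on $\nabla^3f$ gives weak control of $\nabla^3f[v,v]$. This is why Paulin and Whalley (2024) use a stronger norm in their correction to Sanz-Serna and Zygalakis (2021). Sabanis and Zhang (2019) give upper bounds for an overdamped scheme using third derivatives. For truncation and taming of the drift, see Roberts and Tweedie (1996) and Hutzenthaler, Jentzen and Kloeden (2012).

Several ingredients of our proofs come from elsewhere. The increase of variance caused by a noisy force is familiar from stochastic gradient methods (Vollmer, Zygalakis and Teh, 2016), although here all derivatives are exact. The control argument of Lemma 3 follows Guillin and Wang (2012). The Gaussian rotation is the device of Maurey and Pisier (Pisier, 1986). Conditioning on a noisy observation of the position is the basis of the proximal sampler (Lee, Shen and Tian, 2021).

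## 7. Conclusion

The answer to Q1 is positive: the construction extends to every order, with bias $O(\rho^r)$. Concerning Q2, the factor $\sqrt p$ can be improved for each capped scheme, but the gain in the exponent is only of order $1/r$. Concerning Q3, taming removes even this gain. The table gives the number of iterations at fixed precision and fixed regularity constants, without logarithms.

| Scheme | Necessary | Sufficient |
|---|---|---|
| capped, $r=3$ | $p^{3/10}$ | $p^{19/40}$ |
| capped, $r=4$ | $p^{5/14}$ | $p^{27/56}$ |
| capped, $r\ge3$ | $p^{1/2-1/(2r-1)}$ | $p^{1/2-1/(16r-8)}$ |
| tamed, $r\ge3$ | $p^{1/2}$ | $p^{1/2}$ |

The exact exponent of the capped scheme remains open. Our results do not cover other safeguards, such as reverting to the KLMC2 when the higher terms are large.

## 8. Proof of the first error bound

We use two standard facts about an $\alpha$-strongly log-concave distribution $\nu$ (Bakry, Gentil and Ledoux, 2014, Chapters 5 and 9). For every $1$-Lipschitz function $\phi$, every $t>0$ and every distribution $\mu$ with a smooth density,

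$$
\nu(\phi\ge\nu\phi+t)\le e^{-\alpha t^2/2},\qquad W_2(\mu,\nu)\le\frac1\alpha\Big\|\nabla\log\frac{d\mu}{d\nu}\Big\|_{\mathbb L_2(\mu)} . \tag{4}
$$

Let $F_{kh+t}$ be the force $F^r_t$ of step $k$. Let $\widehat Z=(\widehat V,\widehat L)$ solve (1) from $(v_0,\vartheta_0)$, with $F_t$ in place of $\nabla f(L_t)$. This process interpolates the iterates. Let $Z$ be a stationary solution of (1) driven by the same $W$, with $V_0=v_0$ and $\|L_0-\vartheta_0\|_2=W_2(\nu_0,\pi)$. Put

$$
\Delta_t=\widehat Z_t-Z_t,\qquad e_t=\nabla f(\widehat L_t)-F_t .
$$

For a symmetric matrix $H_t$ with spectrum in $[m,M]$, we have

$$
\dot\Delta_t=\begin{bmatrix}-\gamma I&-H_t\\ I&0\end{bmatrix}\Delta_t+\begin{bmatrix}e_t\\0\end{bmatrix}. \tag{5}
$$

Let $U(t,u)$ be the propagator of the homogeneous equation, and let $|(v,x)|_\gamma^2=|v+\gamma x|^2+|v|^2$. The proof of Proposition 1 of Dalalyan and Riou-Durand (2020) shows that, for $\gamma^2\ge m+M$,

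$$
|U(t,u)z|_\gamma\le e^{-m(t-u)/\gamma}|z|_\gamma\qquad(u\le t). \tag{6}
$$

Put $w_k=\sup_{t\le h}|W^k_t|$. Integration by parts in the definition of $D^0$ gives

$$
\sup_{t\le h}|D^j_t-tv_k|\le Ch\,w_k+Ch^2\Big(|v_k|+\sup_{t\le h}|F^j_t|\Big). \tag{7}
$$

Consider the condition

$$
|\widehat T_j(y)-\nabla f(\vartheta_k+y)|\le C\big(|y|\wedge|y|^j\big),\qquad y\in\mathbb R^p,\ 1\le j\le r. \tag{8}
$$

It holds for the tamed scheme, because the ball of radius $M|y|$ contains $\nabla f(\vartheta_k+y)-\nabla f(\vartheta_k)$. It holds for the capped scheme when $\rho\le1/2$, because then $R=1$. It holds for all three versions when $f$ is quadratic.

**Proposition 1.** *Let $h\le h_0$. Suppose either that (8) holds and $B=\rho\wedge\rho^r$, or that the scheme is capped, $\rho>1/2$ and $B=\rho^{r-1}$. Then, for all $t\ge0$,*

$$
\|\Delta_t\|_2\le Ce^{-ct}W_2(\nu_0,\pi)+CB,\qquad \|e_t\|_2\le Che^{-ct}W_2(\nu_0,\pi)+CB .
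$$

*Proof.* We first show that, during step $k$,

$$
\|e_t\|_2\le C\big(B+h\|\Delta_{kh}\|_2\big). \tag{9}
$$

Let $Y=|V_{kh}|+|\nabla f(L_{kh})|+w_k$. Integration by parts gives $\pi(|\nabla f|^2)\le Mp$. Together with (4), this bounds the $\mathbb L_{2r}$-norm of $Y$ by $C\sqrt p$.

Assume (8). Then $|F^j_t|\le|\nabla f(\vartheta_k)|+C|D^{j-2}_t|$. By (7) and induction on $j$,

$$
\sup_t|D^j_t|\le Ch\big(Y+|\Delta_{kh}|\big).
$$

Define

$$
\mathcal R_j=\sup_t|F^j_t-\nabla f(\vartheta_k+D_t^{j-2})|,\qquad \mathcal E_j=\sup_t|F^j_t-\nabla f(\vartheta_k+D^j_t)| .
$$

For $y=y_1+y_2$ with $y_1,y_2\ge0$, we have $y\wedge y^j\le2^j(y_1\wedge y_1^j)+2y_2$. Hence

$$
\|\mathcal R_j\|_2\le C\big(\rho\wedge\rho^j+h\|\Delta_{kh}\|_2\big).
$$

By (2), $|D^j_t-D^{j-2}_t|\le h^2(\mathcal R_j+\mathcal E_{j-2})$, so that

$$
\mathcal E_j\le\mathcal R_j+Mh^2(\mathcal R_j+\mathcal E_{j-2}).
$$

The variables $\mathcal E_0$ and $\mathcal E_{-1}$ have $\mathbb L_2$-norm at most $C(\sqrt p+\|\Delta_{kh}\|_2)$. Since $h\le1\wedge\rho$, induction on $j$ gives (9).

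In the second case, $|F^r_t-\nabla f(\vartheta_k)|\le CB$. Thus $|e_{kh+t}|\le M|D^r_t|+CB$, and (9) follows from (7) and $\rho\le CB$.

Let $x_k$ be the $\mathbb L_2$-norm of $|\Delta_{kh}|_\gamma$. By (5), (6) and (9),

$$
x_{k+1}\le(e^{-mh/\gamma}+Ch^2)\,x_k+ChB\le(1-ch)\,x_k+ChB
$$

when $h_0$ is small. Iterating this inequality, and using (5) and (9) between grid points, proves the proposition. ∎

Theorem 1 follows, since $W_2(\nu_k,\pi)\le\|\Delta_{kh}\|_2$.

## 9. Proofs of the lower bounds

### 9.1. A random potential

Let $G$ be the smooth centered Gaussian field on $\mathbb R^p$ with covariance $e^{-|x-y|^2/2}$, known as the Bargmann–Fock field. Its spectral measure is the law of $\xi\sim\mathcal N(0,I_p)$. Therefore

$$
\operatorname{Var}\nabla^jG(x)[u_1,\dots,u_j]=\mathbf E\prod_{i}\langle\xi,u_i\rangle^2\le C_j\prod_i|u_i|^2. \tag{10}
$$

Splitting $u$ into its components along $v$ and orthogonal to $v$, we also get

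$$
\operatorname{Var}\nabla^rG(x)[u,v^{\otimes(r-1)}]\ge|u|^2|v|^{2r-2}. \tag{11}
$$

**Lemma 1.** *With probability at least $1-Ce^{-p}$, for all $0\le j\le q+1$,*

$$
\|\nabla^jG(0)\|\le C\sqrt p,\qquad\sup_{|x|\le2p}\|\nabla^jG(x)\|\le C\sqrt{p\log p}.
$$

*Proof.* Consider the Gaussian process $\nabla^jG(x)[u_1,\dots,u_j]$, indexed by $|x|\le2p$ and unit vectors $u_i$. By (10), it has bounded variance and is $C$-Lipschitz as a map into $\mathbb L_2$. Its covering numbers at scale $t\le1$ are at most $(Cp/t)^{(j+1)p}$. If $x$ is fixed, they are at most $(C/t)^{jp}$. Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007) give the claim. ∎

Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Put

$$
f(x)=\tfrac12|x|^2+g(x),\qquad g(x)=\frac a{\sqrt p}\,\chi\Big(\frac{|x|^2}{p^2}\Big)G(x),\qquad 0<a\le a_0:=\frac{c_0}{\sqrt{\log p}} . \tag{12}
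$$

The derivatives of the cutoff have spectral norms bounded independently of $p$. So, for $c_0$ small, the event of Lemma 1 implies $f\in\mathcal F_p$ and $|g|\le1/3$. On this event,

$$
\pi\le2\,\mathcal N(0,I_p)\quad\text{as measures.} \tag{13}
$$

The derivatives of $G$ at $x$ up to order $r$ are in linear bijection with the vector

$$
J(x)=\Big((\alpha!)^{-1/2}\,\partial_y^\alpha\big[e^{|y|^2/2}G(x+y)\big]_{y=0}\Big)_{|\alpha|\le r}.
$$

With $z=x-x'$, the covariance of $e^{|y|^2/2}G(x+y)$ and $e^{|y'|^2/2}G(x'+y')$ equals

$$
\exp\big\{-|z|^2/2-\langle z,y-y'\rangle+\langle y,y'\rangle\big\}.
$$

Hence $J(x)$ is a standard Gaussian vector of dimension $d\le(p+1)^r$. Moreover, each entry of $\operatorname{Cov}(J(x),J(x'))$ is at most $Ce^{-|z|^2/4}$ in absolute value.

Consider any measurable rule that chooses a point $x_k$ from $(\omega,J_0,\dots,J_{k-1})$, where $\omega$ is independent of $G$. In the *true run*, $J_k=J(x_k)$. In the *independent run*, the $J_k$ are standard Gaussian vectors, independent of each other and of $\omega$.

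**Lemma 2.** *Let $K\ge1$. Suppose that, in the independent run, the points $x_0,\dots,x_K$ are at mutual distances at least $\ell$ with probability at least $1-\beta$. Then the laws of $(\omega,J_0,\dots,J_K)$ in the two runs are within total variation distance*

$$
\beta+C(Kp^r)^3e^{-\ell^2/4}.
$$

*Proof.* For $\ell$-separated points, the covariance matrix of $(J(x_0),\dots,J(x_k))$ is within Frobenius distance $\epsilon=CKd\,e^{-\ell^2/4}$ of the identity. We may assume $\epsilon\le1/2$.

Each point is determined by $\omega$ and the earlier observations. The conditional law of $J(x_k)$ given $(\omega,J_{<k})$ is thus given by the Gaussian conditioning formula, with the points treated as fixed. Its mean has norm at most $2\epsilon|J_{<k}|$, and its covariance is within Frobenius distance $2\epsilon^2$ of the identity. By Pinsker's inequality, it is within total variation distance $C\epsilon(1+|J_{<k}|)$ of the standard Gaussian.

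Couple the runs maximally at each step, as long as they agree and the points are separated. In the independent run, $\mathbf E|J_{<k}|\le\sqrt{Kd}$. Summing over $k$ gives the result. ∎

We apply the lemma with $x_k=\vartheta_k$ and $\omega=(v_0,\vartheta_0,W)$, where $(v_0,\vartheta_0)\sim\mathcal N(0,I_{2p})$. In the independent run, step $k$ uses the potential $|x|^2/2+ap^{-1/2}G_k(x-\vartheta_k)$, where the $G_k$ are independent copies of $G$. Its Taylor polynomials are

$$
T_j(y)=\vartheta_k+y\,\mathbf 1_{j\ge2}+P_j(y),\qquad P_j(y)=\frac a{\sqrt p}\sum_{i<j}\frac1{i!}\nabla^{i+1}G_k(0)[y^{\otimes i}].
$$

The true run coincides with the scheme applied to (12) as long as $|\vartheta_k|<p$. We write $\mathcal H_k=\sigma(\omega,G_0,\dots,G_{k-1})$. Note that $\mathcal H_0$ contains the entire Brownian path.

For each $k$, with probability at least $1-Ce^{-p}$,

$$
w_k\le C\sqrt{hp},\qquad\|\nabla^iG_k(0)\|\le C\sqrt p\quad(i\le r). \tag{14}
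$$

If $\rho\ge1$ and (14) holds, then

$$
|P_j(y)|\le Ca\rho^{j-1},\qquad\|\nabla P_j(y)\|\le Ca\rho^{j-2}\qquad(|y|\le2\rho). \tag{15}
$$

We put $\Lambda=a\rho^{r-1}$, the size of the spurious force.

### 9.2. The Gaussian target

In the rest of Section 9, $Z=(V,L)$ denotes the stationary diffusion for the potential $|x|^2/2$, started from $(v_0,\vartheta_0)$. Let $\mathsf c$ and $\mathsf s$ solve $\phi''+\gamma\phi'+\phi=0$ with $(\phi,\phi')(0)$ equal to $(1,0)$ and $(0,1)$, respectively. Both decay exponentially. In each coordinate,

$$
\operatorname{Cov}(L_{u+t},V_u)=\mathsf s(t),\qquad\operatorname{Var}(L_{u+t}-L_u)=2\big(1-\mathsf c(t)\big)\ge c\,(1\wedge t)^2. \tag{16}
$$

For this potential, the plain scheme is a linear recursion $\bar z_{k+1}=A\bar z_k+\zeta_k$, where $\bar z_k=(\bar v_k,\bar\vartheta_k)$ and $\zeta_k$ is a linear functional of $W^k$. The matrix $A$ differs from the exact propagator over time $h$ by $O(h^2)$. By (6), $\|A^j\|\le Ce^{-cjh}$. For $jh\le1$, the velocity-to-position block of $A^j$ is $(\mathsf s(jh)+O(h))I_p$.

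We start this recursion from $(v_0,\vartheta_0)$. Its $p$ coordinate processes are then centered, Gaussian, independent and identically distributed. Proposition 1, applied in dimension one, shows that their interpolations stay within $Ch^r$ of those of $Z$ in $\mathbb L_2$. The derivative of the position error is the velocity error. Using (16), we obtain two facts for $h\le h_0$:

- the coordinates of $\bar v_k$ and $\bar\vartheta_k$ have standard deviation $1+O(h^r)$;
- those of $\bar\vartheta_k-\bar\vartheta_l$ have standard deviation at least $c\,(1\wedge|k-l|h)$.

Consequently, for given $k$ and $l$, with probability at least $1-Ce^{-cp}$,

$$
|\bar v_k|,\ |\bar\vartheta_k|\in\big[\tfrac34\sqrt p,\tfrac54\sqrt p\big],\qquad|\bar\vartheta_k-\bar\vartheta_l|\ge c\sqrt p\,\big(1\wedge|k-l|h\big). \tag{17}
$$

The same bounds hold for $(V_{kh},L_{kh})$.

### 9.3. Proof of Theorem 2

Put $K=\lfloor\exp(p^{1/r})\rfloor$ and

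$$
\delta=\frac{h\Lambda^2}{p},\qquad\text{so that}\qquad\delta\sqrt p=a^2h^2\rho^{2r-3}=\frac{a^2\rho^{2r-1}}p .
$$

Let $a\le a_0$ be the largest value for which $\delta\le\delta_0$. We choose first the small constant $\delta_0$, then $h_0$, and finally the constant in the assumption $b\ge C$.

We have $\delta\sqrt p\ge cb$. The assumption on $b$ therefore makes $p$ and $\delta\sqrt p$ as large as we wish, and it gives $\rho\ge p^{1/(2r-1)}$. In addition,

$$
\delta/h^3=\big(a_0^2\rho^{2r-4}\big)\wedge\big(\delta_0/h^3\big)
$$

is as large as we wish, because $r\ge3$. Steps 1 to 3 concern the independent run.

**Step 1: the kicks.** Let $\bar D^j$ be the displacements that the plain scheme for $|x|^2/2$ would compute from the current state $z_k=(v_k,\vartheta_k)$. They are $\mathcal H_k$-measurable. Let $\mathcal B_k\in\mathcal H_k$ be the event that

$$
\tfrac12\sqrt p\le|v_k|\le\tfrac32\sqrt p,\qquad|\vartheta_k|\le2\sqrt p,
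$$

and that $w_k$ satisfies (14). On $\mathcal B_k$, inequality (7) gives $|\bar D^j_t-tv_k|\le C\sqrt h\,\rho$. Define

$$
\eta_k=-\mathbf 1_{\mathcal B_k}\int_0^h\begin{bmatrix}\psi_0(h-t)\,P_r(\bar D^{r-2}_t)\\ \psi_1(h-t)\,P_r(\bar D^{r-2}_t)\end{bmatrix}dt .
$$

Given $\mathcal H_k$, this is a centered Gaussian vector.

Let $u$ be a unit vector. On $\mathcal B_k$, by (10), the difference

$$
\langle u,P_r(\bar D^{r-2}_t)\rangle-\frac{a\,t^{r-1}}{(r-1)!\sqrt p}\nabla^rG_k(0)[u,v_k^{\otimes(r-1)}]
$$

has conditional standard deviation at most $C\Lambda p^{-1/2}(\sqrt h+1/\rho)$. We apply (10) and (11) to the subtracted term, and use $h\Lambda p^{-1/2}=\sqrt{h\delta}$. On $\mathcal B_k$, the velocity and position parts of $\eta_k$ then satisfy

$$
c\,h\delta\,I\preceq\operatorname{Cov}(\eta^v_k\mid\mathcal H_k)\preceq Ch\delta\,I,\qquad\operatorname{Cov}(\eta^x_k\mid\mathcal H_k)\preceq Ch^3\delta\,I . \tag{18}
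$$

For $j\le k$, put

$$
S_{j,k}=\sum_{l<j}A^{k-1-l}\eta_l .
$$

By (18), the projection of $S_{j,k}$ on any fixed unit vector is sub-Gaussian with variance proxy $C\delta$. A union bound over a $1/2$-net of the unit sphere of $\mathbb R^{2p}$ gives, with probability at least $1-e^{-p}$,

$$
|S_{j,k}|\le C\sqrt{\delta p}. \tag{19}
$$

Let $\Omega$ be the event that (14), (17) and (19) hold for all indices up to $K$. Then $\mathbf P(\Omega^c)\le CK^2e^{-cp}$.

**Step 2: linearization.** We show by induction that, on $\Omega$, the event $\mathcal B_k$ holds for every $k\le K$, and

$$
|z_k-\bar z_k-S_{k,k}|\le C\delta\sqrt p/\rho . \tag{20}
$$

Inequality (20) is trivial for $k=0$. Together with (17) and (19), it implies $\mathcal B_k$ when $\delta_0$ is small. It is therefore enough to bound the error of one step on $\Omega\cap\mathcal B_k$.

By (2), (15) and induction on $j$,

$$
|D^j_t-\bar D^j_t|\le Ch^2a\rho^{j-1}\qquad(1\le j\le r). \tag{21}
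$$

Indeed, $h^2\Lambda=\rho\sqrt{h\delta}$. At each stage of this induction we thus have $|D^j_t|\le\frac32\rho+C\sqrt h\,\rho\le2\rho$. So (15) applies and the cap is inactive.

It follows that $F^r_t$ differs from $\vartheta_k+\bar D^{r-2}_t+P_r(\bar D^{r-2}_t)$ by at most

$$
Ch^2a\rho^{r-3}\big(1+a\rho^{r-2}\big)=C\delta\sqrt p\,\Big(\frac1{a\rho^r}+\frac1{\rho^2}\Big)\le\frac{C\delta\sqrt p}{\rho}.
$$

The last inequality uses $a^2\rho^{2r}=\delta\sqrt p\,\rho^3/h^2\ge\rho^2$. Hence

$$
|z_{k+1}-Az_k-\zeta_k-\eta_k|\le Ch\,\delta\sqrt p/\rho .
$$

Summing these errors against the powers of $A$ gives (20) at index $k+1$.

We next check that the iterates are separated. On $\Omega$, the difference $\vartheta_k-\bar\vartheta_k$ has norm at most $C\sqrt{\delta p}$. By (21) and $\|A-I\|\le Ch$, it changes by at most $Ch\sqrt{\delta p}$ in one step. For $\delta_0$ small, (17) now yields

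$$
|\vartheta_k-\vartheta_l|\ge c\rho\qquad(0\le l<k\le K). \tag{22}
$$

**Step 3: growth of the radius.** Fix $k\in[1/h,K]$. Let $X_j$ be the sum of $\bar\vartheta_k$ and the position part of $S_{j,k}$. The starting point $X_0=\bar\vartheta_k$ is $\mathcal H_0$-measurable. Given $\mathcal H_j$, the increment $X_{j+1}-X_j$ is centered Gaussian. Call its covariance $\Sigma_j$.

By (18), $\sum_j\|\Sigma_j\|\le C\delta$. The function $\mathsf s$ is bounded below by a positive constant on a fixed subinterval of $(0,1)$. On $\Omega$, inequality (18) therefore gives $\Sigma_j\succeq c\,h\delta\,I$ for at least $c/h$ indices $j$. Thus, on $\Omega$,

$$
\sum_{j<k}\operatorname{tr}\Sigma_j\ge c_1\delta p,\qquad\max_{j\le k}|X_j|\le2\sqrt p .
$$

For $\xi\sim\mathcal N(0,\Sigma)$ and $0\le2\lambda\|\Sigma\|\le1$, a Gaussian integration gives

$$
\mathbf E\,e^{-\lambda(|x+\xi|^2-|x|^2)}\le\det(I+2\lambda\Sigma)^{-1/2}e^{2\lambda^2\|\Sigma\||x|^2}\le\exp\Big\{-\frac\lambda2\operatorname{tr}\Sigma+2\lambda^2\|\Sigma\||x|^2\Big\}.
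$$

We apply Markov's inequality to the associated exponential supermartingale, with $\lambda$ a small constant. This gives

$$
\mathbf P\Big(\Omega\cap\big\{|X_k|^2-|X_0|^2\le\tfrac14c_1\delta p\big\}\Big)\le\exp\big\{-\tfrac14\lambda c_1\delta p+C\lambda^2\delta p\big\}\le e^{-c\delta p}.
$$

Recall that $\delta p\ge\sqrt p$ and that $\rho$ is large. By (20) and a union bound, outside an event of probability $CK^2e^{-c\sqrt p}$,

$$
\max_{k\le K}|\vartheta_k|\le2\sqrt p\qquad\text{and}\qquad|\vartheta_k|\ge|\bar\vartheta_k|+4c_2\delta\sqrt p\quad(1/h\le k\le K), \tag{23}
$$

for a constant $c_2>0$.

**Step 4: choice of the target.** By (22), Lemma 2 applies with $\ell=c\rho$. Since $\rho^2\ge p^{2/(2r-1)}$ and $2/(2r-1)>1/r$, all the error probabilities above tend to zero as $p\to\infty$. So, with probability at least $0.99$, the true run satisfies (23) and the event of Lemma 1 holds.

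By Fubini's theorem, we can fix a realization of $G$ for which $f\in\mathcal F_p$, (13) holds, and (23) has probability at least $0.99$ over $\omega$. On the event (23), the cutoff in (12) plays no role.

The coordinates of $\bar\vartheta_k$ have standard deviation $1+O(h^3)$, and both $\delta/h^3$ and $\delta\sqrt p$ are large. By Gaussian concentration, $|\bar\vartheta_k|\ge\sqrt p-2c_2\delta\sqrt p$ with probability at least $0.99$.

By (13), starting from $\nu_0=\pi$ instead of the Gaussian at most doubles the probability of any event. For this start, and for every $k\in[1/h,K]$,

$$
\nu_k\big(|x|\ge\sqrt p+2c_2\delta\sqrt p\big)\ge0.96,\qquad\pi\big(|x|\ge\sqrt p+c_2\delta\sqrt p\big)\le0.04 .
$$

Hence $d_{\rm TV}(\nu_k,\pi)\ge0.9$ and $W_1(\nu_k,\pi)\ge0.9\,c_2\delta\sqrt p\ge cb$. ∎

### 9.4. Proof of Theorem 4

Take $a=a_0$, so that $\Lambda/\rho=a_0\rho^{r-2}\ge c_0\sqrt{\log p}$. Fix a small constant $\epsilon>0$, and choose $h_0$ and $p_0$ after it. We consider the independent run of the tamed scheme up to time $T=kh$.

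Let $N_l=\nabla^rG_l(0)[v_l^{\otimes(r-1)}]$ and $u_l=N_l/|N_l|$, with $u_l=0$ if $N_l=0$. Let $\Omega$ be the event that, for all indices up to $k$:

- (14) holds;
- (17) holds for the diffusion $Z$;
- $|N_l|\ge\frac12\sqrt p\,|v_l|^{r-1}$.

By (11), applied conditionally on $\mathcal H_l$, we have $\mathbf P(\Omega^c)\le Cp^2e^{-cp}$.

The difference $\Delta=\widehat Z-Z$ solves (5) with $H_t=I$ and with forcing $\widehat L_t-F_t$. On $\Omega$, taming ensures that $|F^j_t-\vartheta_l|\le C+M|D^{j-2}_t|$ during step $l$. By (7), the forcing is at most $C\rho+Ch|\Delta_{lh}|$. Applying (6) pathwise gives $\sup_{t\le T}|\Delta_t|\le C\rho$.

As in Step 2 above, the iterates are then $c\rho$-separated, $|\vartheta_l|\le2\sqrt p$, and $\frac12\sqrt p\le|v_l|\le\frac32\sqrt p$. Also, by (7) and (14),

$$
D^j_t=tv_l+O(\sqrt h\,\rho)=tV_{lh+t}+O(\sqrt h\,\rho).
$$

On $\Omega$, the vector to be tamed is

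$$
T_r(D^{r-2}_t)-T_r(0)=\frac{a\,t^{r-1}}{(r-1)!\sqrt p}N_l+O\big(\rho+\Lambda\sqrt h+\Lambda/\rho\big).
$$

For $t\ge\epsilon h$, the first term has norm at least $c\epsilon^{r-1}\Lambda$. If $h_0$ is small and $p_0$ is large, the remainder is at most $\epsilon$ times this norm, and the projection is active. Consequently,

$$
F^r_t=\vartheta_l+Mt|v_l|u_l+O(\epsilon\rho).
$$

For $t<\epsilon h$, the same formula holds because $|D^{r-2}_t|\le C\epsilon\rho$. The implied constants do not depend on $\epsilon$.

We insert this formula in

$$
\vartheta_k-L_T=\int_0^T\mathsf s(T-t)(\widehat L_t-F_t)\,dt .
$$

Writing $\{t\}=t-h\lfloor t/h\rfloor$, we obtain on $\Omega$

$$
\vartheta_k=X-\sum_{l<k}\beta_l\big(|v_l|\wedge2\sqrt p\big)u_l+O(\epsilon\rho),\qquad X=L_T+\int_0^T\mathsf s(T-t)\{t\}V_t\,dt,
$$

with deterministic weights $|\beta_l|\le Ch^2e^{-c(T-lh)}$. Given $\mathcal H_l$, the vector $u_l$ is symmetric. The terms of the sum are therefore orthogonal, and its $\mathbb L_2$-norm is at most $C\sqrt h\,\rho$.

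The vector $X$ is centered Gaussian with independent, identically distributed coordinates. By (16) and $T\ge1$, their variance is at least

$$
1+2\int_0^T\mathsf s(T-t)^2\{t\}\,dt\ge1+ch .
$$

Choose $\epsilon$ small compared with this constant $c$. Gaussian concentration and Chebyshev's inequality show that, with probability at least $0.999$, the event $\Omega$ holds and $|\vartheta_k|\ge\sqrt p+c\rho$.

Since $k\le p$ and $\rho\ge\log p$, the error in Lemma 2 tends to zero as $p\to\infty$. We fix a realization of $G$ and pass to $\nu_0=\pi$ as in Step 4 above. This gives $W_1(\nu_k,\pi)\ge c\rho$. ∎

## 10. Proofs of the upper bound for longer steps and of the corollaries

We return to the notation of Section 8, under the assumptions of Theorem 3. Here $1\le B=\rho^{r-1}\le p^{1/16}$, and we write $\Pi=\Pi_{2\rho}$. By Proposition 1, there is a grid time $t_0\le C\log(2+W_2(\nu_0,\pi))$ after which

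$$
\|\Delta_t\|_2+\|e_t\|_2\le CB. \tag{24}
$$

After $t_0$, the velocity and all the forces $F^j$ thus have $\mathbb L_2$-norm at most $C\sqrt p$. Set

$$
n=\lceil p^{-3/8}/h\rceil,\qquad\tau=nh,\qquad\sigma=2p^{-3/16}.
$$

Since $h\le p^{-3/8}$, we have $\tau\le2p^{-3/8}\le\sigma$. A direct computation gives

$$
n^{-1/2}+\tau^{3/2}\sqrt p+\frac{\tau^2\sqrt p}\sigma+\sigma^3\sqrt p+B\sigma+\tau\le C\sqrt\rho\,p^{-1/16}. \tag{25}
$$

Define the capped Taylor remainder and its average along a line:

$$
Q(x,y)=\nabla f(x+\Pi y)-\sum_{i<r}\frac1{i!}\nabla^{i+1}f(x)[(\Pi y)^{\otimes i}],\qquad
S(v,x)=\frac1\tau\sum_{l<n}\int_0^hQ(x+lhv,tv)\,dt .
$$

The map $Q$ is $CB$-Lipschitz. Hence $S$ is $CB$-Lipschitz in $x$ and $CB\tau$-Lipschitz in $v$.

### 10.1. Three lemmas

**Lemma 3.** *For $t\ge t_0+1$, we have $\mathrm{KL}\big(\mathrm{Law}(\widehat Z_t)\,\|\,\mu_*\big)\le CB^2$.*

*Proof.* Let $y$ be the cubic polynomial on $[t-1,t]$ with $(y',y)(t-1)=\Delta_{t-1}$ and $(y',y)(t)=0$. The process $\widehat Z-(y',y)$ starts from $Z_{t-1}\sim\mu_*$ and ends at $\widehat Z_t$. It solves (1) with an additional adapted drift in the velocity equation, of norm at most $|e_u|+C|\Delta_{t-1}|$ at time $u$.

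The law of a Brownian motion with an adapted drift has relative entropy, with respect to Wiener measure, at most half the expected energy of the drift (Lehec, 2013, Proposition 1). We apply this conditionally on the past at time $t-1$. Convexity, the data-processing inequality and (24) give the claim. ∎

The next lemma contains the cancellation.

**Lemma 4.** *Let $\xi$ and $v$ be independent standard Gaussian vectors. For every $\bar x\in\mathbb R^p$,*

$$
\|S(v,\bar x+\sigma\xi)\|_2\le CB\big(n^{-1/2}+\tau^2\sqrt p/\sigma\big).
$$

*Proof.* **Step 1: from a line to a rotation.** Consider the stationary processes

$$
X_u=\bar x+\sigma\big(\xi\cos(u/\sigma)+v\sin(u/\sigma)\big),\qquad\Phi(u)=\nabla f(X_u),
$$

and put

$$
\bar S=\frac1\tau\sum_{l<n}\int_0^h\Big\{\Phi(lh+t)-\sum_{i<r}\frac{t^i}{i!}\Phi^{(i)}(lh)\Big\}\,dt .
$$

We pass from $S(v,X_0)$ to $\bar S$ by four replacements, and bound each error in $\mathbb L_2$.

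1. Replace $Q(X_0+lhv,tv)$ by $Q(X_{lh},t\dot X_{lh})$. Since $\|\ddot X_u\|_2=\sqrt p/\sigma$, this costs $CB\tau^2\sqrt p/\sigma$.
2. Remove $\Pi$ from $Q$. This changes $Q(x,y)$ by at most $C(1+|y|)^{r-2}(|y|-2\rho)_+$. Since $\dot X_u$ is standard Gaussian, the cost is $CBh$.
3. Replace $\nabla f(X_u+t\dot X_u)$ by $\Phi(u+t)$. This costs $Ch^2\sqrt p/\sigma$.
4. Replace $\nabla^{i+1}f(X_u)[(t\dot X_u)^{\otimes i}]$ by $t^i\Phi^{(i)}(u)$. By the chain rule, each additional term contains at most $i-1$ factors $t^jX_u^{(j)}$, at least one of them with $j\ge2$. Such a factor has $\mathbb L_{2r}$-norm at most $C\rho(h/\sigma)^{j-1}$. The cost is $CBh/\sigma$.

Since $h\sqrt p\ge1$, the total cost is at most $CB\tau^2\sqrt p/\sigma$. The chain rule also gives

$$
h^i\|\Phi^{(i)}(0)\|_2\le CB\qquad(1\le i\le r-1). \tag{26}
$$

**Step 2: the spectral measure.** Expand $\nabla f(\bar x+\sigma\,\cdot)$ in Hermite polynomials, and let $a_N$ be the squared norm of its component of degree $N$. Mehler's formula gives

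$$
\mathbf E\langle\Phi(0),\Phi(u)\rangle=\sum_{N\ge0}a_N\cos^N(u/\sigma).
$$

Let $z_N$ be $h/\sigma$ times a sum of $N$ independent uniform signs. Then $\cos^N(u/\sigma)=\mathbf E\,e^{\mathrm iuz_N/h}$. The spectral representation of $\Phi$ yields

$$
\|\bar S\|_2^2=\sum_Na_N\,\mathbf E\big[|\kappa(z_N)|^2|d_n(z_N)|^2\big],
$$

where

$$
\kappa(z)=\int_0^1\Big(e^{\mathrm izt}-\sum_{j<r}\frac{(\mathrm izt)^j}{j!}\Big)dt,\qquad d_n(z)=\frac1n\sum_{l<n}e^{\mathrm ilz}.
$$

The law of $z_N$ is symmetric and unimodal on a lattice of mesh $\eta=2h/\sigma\le2/n$. It is therefore a mixture of uniform laws on sets $\{-w,-w+\eta,\dots,w\}$. We claim that, if $z$ is uniform on such a set, then

$$
\mathbf E\big[|\kappa(z)|^2|d_n(z)|^2\big]\le\frac Cn\,\mathbf E\big[z^2+z^{2r-2}\big]. \tag{27}
$$

We use the bound $|d_n(z)|\le1\wedge(n|\sin(z/2)|)^{-1}$.

If $w\le3$, then $|\kappa(z)|\le Cz^2$ and $|z\,d_n(z)|\le C/n$, which gives (27).

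If $w>3$, the sum of $|d_n|^2$ over the lattice points in one period of $d_n$ is at most $C(1+1/(n\eta))\le C/(n\eta)$. The set meets at most $Cw$ periods and has at least $2w/\eta$ points. Hence $\mathbf E|d_n(z)|^2\le C/n$. On this set, $|\kappa|^2\le Cw^{2r-2}\le C\,\mathbf Ez^{2r-2}$, and (27) follows again.

Averaging (27) over the mixture, summing over $N$ and using (26), we get

$$
\|\bar S\|_2^2\le\frac Cn\Big(h^2\|\Phi'(0)\|_2^2+h^{2r-2}\|\Phi^{(r-1)}(0)\|_2^2\Big)\le\frac{CB^2}n. \qquad∎
$$

**Lemma 5.** *If $\mathrm{KL}(\mu\|\mu_*)\le CB^2$, then $\|S\|_{\mathbb L_2(\mu)}\le CB\sqrt\rho\,p^{-1/16}$.*

*Proof.* Let $(v,x)\sim\mu_*$ and $y=x+\sigma\xi'$, where $\xi'$ is an independent standard Gaussian vector. Given $y$, the position $x$ has density proportional to

$$
\exp\{-f(x)-|x-y|^2/(2\sigma^2)\}.
$$

This density is $\sigma^{-2}$-strongly log-concave. Let $\bar x$ be its mode. Its score differs from that of $\mathcal N(\bar x,\sigma^2I)$ by $\nabla f(\bar x)-\nabla f(x)$. By (4), the two laws are within $W_2$-distance $M\sigma^3\sqrt p$. Lemma 4 then gives, for every $y$,

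$$
\mathbf E\big[|S(v,x)|\,\big|\,y\big]\le\beta:=CB\big(n^{-1/2}+\tau^2\sqrt p/\sigma+\sigma^3\sqrt p\big).
$$

Given $y$, the pair $(v,x/\sigma)$ is $1$-strongly log-concave. Since $\tau\le\sigma$, $|S|$ is a Lipschitz function of this pair with constant $\lambda=CB\sigma$. We apply (4) conditionally and integrate over $y$, obtaining

$$
\int\exp\Big\{\frac{(|S|-\beta)_+^2}{4\lambda^2}\Big\}\,d\mu_*\le2 .
$$

The Donsker–Varadhan inequality now gives

$$
\int(|S|-\beta)_+^2\,d\mu\le4\lambda^2\big(\mathrm{KL}(\mu\|\mu_*)+\log2\big)\le CB^4\sigma^2 .
$$

We conclude by (25). ∎

### 10.2. Proof of Theorem 3

Let $t=kh\ge t_0+1$. For $u\le\tau$, the equation for $\widehat Z$ gives

$$
\|\widehat V_{t+u}-v_k\|_2\le C\sqrt{\tau p},\qquad\|\widehat L_{t+u}-\vartheta_k-uv_k\|_2\le C\tau^{3/2}\sqrt p .
$$

By (7), the displacements of each of the next $n$ steps satisfy $\|D^j_u-uv_k\|_2\le C\tau^{3/2}\sqrt p$ for $u\le h$. By (24), we also have

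$$
\|uv_k-\Pi(uv_k)\|_2\le h\,\big\|(|v_k|-2\sqrt p)_+\big\|_2\le ChB .
$$

During step $k+l$,

$$
\big|e_{t+lh+u}-Q(\vartheta_{k+l},D^{r-2}_u)\big|\le M\,\big|D^r_u-\Pi D^{r-2}_u\big| .
$$

Combining these bounds with the Lipschitz property of $Q$, we find

$$
\Big\|\frac1\tau\int_t^{t+\tau}e_u\,du-S(v_k,\vartheta_k)\Big\|_2\le CB\tau^{3/2}\sqrt p .
$$

Put $B'=B\sqrt\rho\,p^{-1/16}=(\rho^{2r-1}/p^{1/8})^{1/2}$. Lemmas 3 and 5, together with (25), give

$$
\Big\|\int_t^{t+\tau}e_u\,du\Big\|_2\le C\tau B'.
$$

For $u\in[t,t+\tau]$, we have $\|U(t+\tau,u)-I\|\le C\tau$. Let $x(t)$ be the $\mathbb L_2$-norm of $|\Delta_t|_\gamma$. By (5), (6), (24) and (25),

$$
x(t+\tau)\le e^{-m\tau/\gamma}x(t)+C\tau B'+C\tau^2B\le e^{-m\tau/\gamma}x(t)+C\tau B'.
$$

Inside a window, $x$ increases by at most $C\tau B\le CB'$. Iterating over windows gives

$$
x(t)\le CBe^{-c(t-t_0)}+CB'\qquad(t\ge t_0+2).
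$$

The first term is at most $CB'$ once $t-t_0\ge C\log p$. This proves the theorem. ∎

### 10.3. Proof of Corollaries 1 and 2

For the upper bounds, take $k=\lceil Ch^{-1}\log p\rceil$. For the capped scheme, apply Theorem 3 with $\rho^{2r-1}=c\varepsilon^2p^{1/8}$. For the tamed scheme, apply Theorem 1 with $\rho=c\varepsilon$.

For the lower bounds, let $(h,k)$ satisfy the requirement in the definition of $K_r(p)$. We may assume $k\le p$.

We first show that $kh\ge1$. Take $f=|x|^2/2$ and $\nu_0=\mathcal N(x_0,I_p)$ with $|x_0|=\sqrt p$. Condition (8) holds, so Proposition 1 gives $\|e_t\|_2\le C\rho$. By (6), $\vartheta_k$ is within $C\rho$ in $\mathbb L_2$ of the position of the diffusion started from $(v_0,\vartheta_0)$. That position has mean $\mathsf c(kh)x_0$, and $\mathsf c(t)\ge1-t^2/2$. If $kh<1$, it follows that

$$
W_2(\nu_k,\pi)\ge\big(\tfrac12-Ch_0\big)\sqrt p>\varepsilon
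$$

for large $p$, a contradiction.

Thus $k\ge1/h=\sqrt p/\rho$. For the capped scheme, Theorem 2 forces $\rho^{2r-1}\le Cp\log p$. For the tamed scheme, Theorem 4 forces $\rho<\log p$. Both lower bounds follow. ∎
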